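# Second-Order Induction with Feedback: Limit Laws and Lock-In

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents forecast an event by its frequency in similar past cases, and choose the variables that define similarity by leave-one-out cross-validation. I ask which similarity they end up with when their forecasts affect the outcomes that enter the database. Cases have finitely many binary attributes and arrive i.i.d. with full support. The probability of the event is a smooth function of the forecast with slope below one, and $\kappa$ is its largest slope at equilibrium. Suppose first that variables are free. If $\kappa<1/2$, the selected set of variables has a limit law, which is explicit for logit responses and whenever all variables are extraneous. In the latter case, with $\kappa\ge0$ and many variables, this law jumps from using almost none of them to using all of them at $\kappa\approx0.398$. If $\kappa>1/2$, every extraneous variable is almost surely adopted for good. A vanishing cost $c_n$ per variable leaves this unchanged if $c_n\ll(\log\log n)/n$, and removes the extraneous variables if $c_n\gg n^{2\kappa-2}$. Strictly between these rates, every set of extraneous variables becomes permanent with positive probability.

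Keywords: Empirical Similarity, Self-Fulfilling Beliefs, Model Selection.

## 1 Introduction

Can people learn which features of a situation matter, when the situation responds to what they have learned? Consider citizens who estimate the chance that a protest will succeed from similar protests in the past. Suppose that protests held on Fridays happened to do well. The day of the week then helps to fit the record, and it enters the citizens' notion of similarity. More of them turn out on Fridays, and the record comes to favor Fridays even more. Will further experience remove this variable, or entrench it?

Argenziano and Gilboa (2018a), henceforth AG, call the learning of a similarity function from data *second-order induction*. They model it as the minimization of leave-one-out error plus a cost per variable, and call a minimizer an *empirical similarity*. Their positive learning results concern i.i.d. observations. But they also propose second-order induction for strategic settings, and remark that its users can be viewed as believing that the data follow the empirical similarity (their Sections 4.3–4.5). This paper studies the process that results when the data do respond to the empirical similarity.

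I use AG's binary model with one change: the probability of the next outcome depends on the current forecast. It may also depend directly on some of the variables, the *fundamentals*. The other variables are *extraneous*. In the main model the equilibrium is unique and does not involve the extraneous variables. The strength of the feedback is measured by a slope $\kappa<1$. There are three main findings.

1. With $\kappa<1/2$ and no cost of variables, each set of extraneous variables is adopted and abandoned infinitely often, and the selected set has a limit law. For logit responses, this is the law that arises under exogenous data, reweighted by the exponential of the spurious gain in fit (Theorem 1).

2. Suppose also that there are no fundamentals and $\kappa\geq0$. As the number $m$ of variables grows, the limit law becomes discontinuous at $\kappa^*\approx0.398$, the positive root of $1-2\kappa=e^{-4\kappa}$. Below $\kappa^*$ at most about $\log_2\log m$ variables are used. Above it all $m$ are used (Theorem 2).

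3. With $\kappa>1/2$ and no cost, all variables are almost surely adopted for good. A cost of order $(\log n)/n$, which identifies the fundamentals under exogenous data, makes the outcome depend on history instead. The cost that separates failure from success is of order $n^{2\kappa-2}$ (Theorem 3).

In all these cases the forecasts converge to the equilibrium. What feedback distorts is the agents' view of which cases are alike. When forecasts are exactly self-fulfilling and variables are free, extraneous variables also have a permanent effect on the forecasts themselves (Theorem 4).

Section 2 contains the model and these results. Section 3 allows continuous weights, and Section 4 discusses interpretation and limitations. Proofs are in the Appendix.

### 1.1 Related Literature

With exogenous data, leave-one-out selection behaves like Akaike's criterion (Stone, 1977). It retains irrelevant variables with a limiting probability strictly between zero and one (Nishii, 1984; Shao, 1993). Penalties of order $(\log n)/n$ restore consistency, and the critical order is $(\log\log n)/n$ (Schwarz, 1978; Hannan and Quinn, 1979). These results correspond to the case of no feedback.

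If the similarity function is held fixed, each class of similar cases evolves as an urn of the kind studied by Hill, Lane, and Sudderth (1980). It is well known that convergence becomes slower than $n^{-1/2}$ when the slope exceeds $1/2$. See Freedman (1965) for urns, and Marcet and Sargent (1995) and Christopeit and Massmann (2019) for least-squares learning. That change of rate is the source of the number $1/2$ below, and it is not new. The issue here is that a variable receives feedback only while it is selected, and is selected because of the feedback it has received. Lemma 3 handles this in the spirit of Pemantle's (1990) non-convergence theorem, but allows a perturbation of larger order than the noise.

Woodford (1990) shows that agents can learn to believe in sunspots where sunspot equilibria exist. In my main model there are none. Branch and Evans (2007) study the choice among underparameterized models under feedback. Cho and Kasa (2015) characterize the model that dominates under recurrent specification testing as the rate of updating becomes small. Closest in spirit is Cho and Kasa (2017), where feedback lets a model with drifting parameters drive out a correct one under Bayesian averaging.

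Gilboa, Lieberman, and Schmeidler (2006) consider data generated by a fixed similarity function, and Argenziano and Gilboa (2018b) use empirical similarity to select equilibria. Spiegler and Waizmann (2026) define a static equilibrium in which players choose partitions by expected error on fresh validation data. An irrelevant distinction is never strictly preferred there (their Proposition 3), whereas here agents validate on the history they have produced. Shirvaikar, Walker, and Holmes (2024) alternate model selection and simulation in order to quantify model uncertainty, as in the process of Section 2.5 but with a consistent criterion. I know of no counterpart in these literatures to the limit law, its discontinuity, or the three cost regimes.

## 2 A Binary Model with Feedback

### 2.1 Beliefs and Outcomes

Let $M=\{1,\dots,m\}$, $m\ge1$, and $X=\{0,1\}^m$. At date $n$ the agents share a database $B_n=\{(x_i,y_i)\}_{i\le n}$, with $x_i\in X$ and $y_i\in\{0,1\}$. A set $J\subseteq M$ divides the cases into *$J$-bins* according to the values of the variables in $J$. Let $\bar y_i^J$ be the frequency of ones among the other cases in the bin of case $i$, or $1/2$ if there are none. Following AG, define

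$$MSE_n(J)=\frac1n\sum_{i\le n}(\bar y_i^J-y_i)^2,\qquad AMSE_n(J)=MSE_n(J)+c_n|J|.$$

The cost $c_n\ge0$ is deterministic and may depend on the date. The agents use a minimizer $J_n$ of $AMSE_n$. Ties are broken by a fixed order that lists smaller sets first. Their forecast $p_n(x)$ is the frequency of ones in the $J_n$-bin of $x$, or $1/2$ if that bin is empty.

The process starts from an arbitrary nonempty database. Each new $x_{n+1}$ is drawn independently of the past from a distribution $g$ with full support on $X$, and

$$P(y_{n+1}=1\mid B_n,\ x_{n+1}=x)=\varphi(x,p_n(x)).$$

**Assumption 1** *The response $\varphi:X\times[0,1]\to(0,1)$ is twice continuously differentiable in $p$, with $\partial_p\varphi<1$. It depends on $x$ only through the variables in a set $F\subseteq M$. The unique solution $f(x)$ of $\varphi(x,p)=p$ depends on every variable in $F$.*

Thus $F$ is the set of fundamentals and $f$ is the equilibrium. Put

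$$\kappa(x)=\partial_p\varphi(x,f(x)),\qquad \kappa=\max_x\kappa(x),\qquad \sigma^2(x)=f(x)(1-f(x)).$$

A leading example is the logit response $\varphi(x,p)=1/(1+e^{-a(x)-\beta p})$ with $\beta<4$, for which

$$\kappa(x)=\beta\sigma^2(x)\quad\text{for all }x.\tag{1}$$

When $F=\varnothing$, every response satisfies (1) for some $\beta$.

Say that the empirical similarity *settles on $J$* if $J$ is the unique minimizer of $AMSE_n$ for all large $n$. Write $a_n\ll b_n$ for $a_n/b_n\to0$.

### 2.2 Weak Feedback

Under weak feedback the familiar penalties work.

**Proposition 1** *Let Assumption 1 hold, with $\kappa<1/2$ and $(\log\log n)/n\ll c_n\ll1$. Then the empirical similarity almost surely settles on $F$.*

Now suppose that $nc_n\to\lambda\in[0,\infty)$, which includes the case of no cost. Give $\mathbb R^X$ the norm $\|z\|^2=\sum_xg(x)z(x)^2$. Let $P_J$ be the orthogonal projection onto the functions of the variables in $J$. Let $\tau$ be the sum of $\sigma^2$ over the $2^{|F|}$ values of the fundamentals. For $J\supseteq F$ define

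$$\Delta_J(z)=\|(P_J-P_F)z\|^2-2\tau\,(2^{|J\setminus F|}-1)-\lambda|J\setminus F|.$$

This is the limiting advantage of $J$ over $F$, in units of $n\cdot AMSE_n$, when the observed frequencies are $f+z/\sqrt n$. Let $\Delta(z)=\max_{J\supseteq F}\Delta_J(z)$, and let $J(z)$ be the maximizer, which is unique for almost every $z$. Finally, let $\zeta$ have independent coordinates $\zeta(x)\sim N(0,\sigma^2(x)/g(x))$.

**Theorem 1** *Let Assumption 1 hold, with $\kappa<1/2$ and $nc_n\to\lambda\in[0,\infty)$.*

*(i) The limit $\pi(J)=\lim_nP(J_n=J)$ exists and does not depend on the initial database. It is positive exactly when $J\supseteq F$. Almost surely, every such $J$ is selected infinitely often.*

*(ii) If (1) holds, then*

$$\pi(J)=\frac{E\left[e^{\beta\Delta(\zeta)}\,\mathbf 1\{J(\zeta)=J\}\right]}{E\left[e^{\beta\Delta(\zeta)}\right]}.\tag{2}$$

At $\beta=0$, formula (2) is the law of the selected set under exogenous data. Feedback multiplies the likelihood of a pattern by the exponential of $\beta$ times the improvement in fit that it offers. Since $\Delta\geq0$, with equality when $F$ is selected, $\pi(F)$ is strictly decreasing in $\beta$ for a given $f$ and $F\ne M$. Complementarities encourage extraneous variables, and congestion discourages them.

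**Example 1** Let $m=1$, $F=\varnothing$ and $c_n=0$. By (2), the limiting odds that the variable is in use are

$$\frac{\pi(\{1\})}{\pi(\varnothing)}=\frac{e^{-2\kappa}}{\sqrt{1-2\kappa}}\cdot\frac{P(\chi_1^2>2-4\kappa)}{P(\chi^2_1\le2)}.$$

| $\kappa$ | $-1$ | $0$ | $0.25$ | $0.45$ | $0.49$ |
|---|---|---|---|---|---|
| $\pi(\{1\})$ | 0.07 | 0.16 | 0.24 | 0.50 | 0.73 |

### 2.3 Many Variables

With one variable the effect of feedback is gradual. With many it is abrupt. Let $\kappa^*\approx0.398$ be the positive root of $1-2\kappa=e^{-4\kappa}$.

**Theorem 2** *Fix $\lambda\ge0$ and a response satisfying Assumption 1 with $F=\varnothing$. For each $m$ take any $g$ with full support, and let $\pi_m$ be the limit law in Theorem 1. As $m\to\infty$:*

*(i) If $0\le\kappa<\kappa^*$, then $\pi_m\big(|J|\le(1+\varepsilon)\log_2\log m\big)\to1$ for every $\varepsilon>0$.*

*(ii) If $\kappa^*<\kappa<1/2$, then $\pi_m(M)\to1$.*

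The factor $e^{-2\kappa}/\sqrt{1-2\kappa}$ of Example 1 explains the jump. Each additional bin contributes one such factor. The numerator reflects the penalty that cross-validation imposes on a bin, and the denominator the amplification of its sampling error. Once the factor exceeds one, the finest partition dominates.

In case (ii), frequencies still converge to the equilibrium at the usual rate $n^{-1/2}$. Yet at a typical late date the agents regard two cases as similar only if they agree on all $m$ extraneous variables.

### 2.4 Strong Feedback

When $\kappa>1/2$, adoption can be permanent.

**Theorem 3** *Let Assumption 1 hold with $\kappa>1/2$.*

*(i) If $c_n\ll(\log\log n)/n$, the empirical similarity almost surely settles on $M$. Moreover, if $x\ne x'$ agree on $F$ and $\kappa(x)=\kappa$, then $n^{1-\kappa}(p_n(x)-p_n(x'))$ almost surely converges to a nonzero limit.*

*(ii) If $(\log\log n)/n\ll c_n\ll n^{2\kappa-2}$, then for every $J\supseteq F$ it settles on $J$ with positive probability.*

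*(iii) If $n^{2\kappa-2}\ll c_n\ll1$, it almost surely settles on $F$.*

The two thresholds have different roles. A cost above $(\log\log n)/n$ can keep out a variable that is not in use. A cost above $n^{2\kappa-2}$ is needed to expel one that is established. Between the two, the early history matters. Note that strong feedback at a single value of the fundamentals is enough, because the selected variables apply to all cases.

At the boundary between weak and strong feedback, the answer depends on the number of variables.

**Proposition 2** *Let Assumption 1 hold, with $F=\varnothing$, $\kappa=1/2$ and $nc_n\to\lambda\in[0,\infty)$. The empirical similarity settles on $M$ with probability one if $m\ge3$, and with probability zero if $m\le2$.*

While all variables are in use, the evidence for any one of them moves like a Brownian motion in dimension $2^{m-1}$. This motion keeps returning near zero exactly when $m\le2$.

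### 2.5 Self-Fulfilling Forecasts

Take literally the belief that the data follow the empirical similarity, so that $\varphi(x,p)=p$. Assumption 1 now fails, and every forecast is an equilibrium.

**Theorem 4** *Let $\varphi(x,p)=p$, and let the initial database contain each pair $(x,y)$ at least twice. If $c_n\ll(\log\log n)/n$, then almost surely the empirical similarity settles on $M$, and the forecasts $p_n(x)$, $x\in X$, converge to $2^m$ distinct numbers in $(0,1)$. With a constant cost $c$, the probability of this conclusion tends to one as $c\to0$.*

Read as a prior, the process with no cost is therefore dogmatic. It is certain that every variable matters in the long run, however strongly the initial database suggests otherwise.

## 3 Continuous Weights

Lock-in does not depend on variables being either in or out. Keep the binary predictors, but let the agents use AG's exponential similarities

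$$s^w(x,x')=\exp\Big(-\sum_jw^j(x^j-x'^j)^2\Big),\qquad w\in[0,\infty]^m,$$

with $\infty\cdot0=0$. Forecasts and leave-one-out predictions are now $s^w$-weighted averages of outcomes. Suppose that variables are free, and that the agents choose, as a function of the database, weights $w_n$ with $MSE_n(w_n)\le\inf_wMSE_n(w)+C/n$ for a constant $C$.

**Proposition 3** *In this model, let Assumption 1 hold with $\kappa>1/2$. Then almost surely $\liminf_n w_n^j/\log n\ge\kappa-1/2$ for every $j\notin F$.*

Thus the similarity between two cases that differ in an extraneous variable vanishes at least polynomially in $n$.

## 4 Discussion

### 4.1 Are the Agents Mistaken?

Under Assumption 1, compare the agents' forecast $p=p_n(x)$ with that of an observer who knows the equilibrium and forecasts $f(x)$. As $p\to f(x)$, the observer's expected squared error exceeds theirs by

$$(\varphi(x,p)-f(x))^2-(\varphi(x,p)-p)^2=(2\kappa(x)-1+o(1))\,(p-f(x))^2.$$

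Where feedback is strong, the agents predict better than the observer. The extraneous variables do carry information, but only because everyone uses them.

### 4.2 Agreement

AG find that few variables and many i.i.d. observations lead to a unique empirical similarity. With feedback, one should distinguish agreement within a society from agreement across societies. In Theorem 3(ii), two societies with the same response, costs and initial database can settle on different similarity functions. In each society the optimum is unique, and further data keep confirming it.

### 4.3 Limitations

The results are asymptotic. The process evolves on the scale of $\log n$, so lock-in may take very long, and in Theorem 2 the limit in $n$ precedes the limit in $m$. I do not show that the similarity must settle in the regime of Theorem 3(ii), nor do I treat costs exactly at the two thresholds. Without (1), I obtain the existence of the limit law but no formula.

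## 5 Appendix: Proofs

### Preliminaries

Write $\ell_n=\sqrt{\log\log n}$. The letter $C$ denotes deterministic constants. Statements with $O(\cdot)$ and $o(\cdot)$ hold almost surely, with constants that may depend on the path.

Realize the outcomes as $y_{n+1}=\mathbf 1\{\omega_{n+1}\le\varphi(x_{n+1},p_n(x_{n+1}))\}$, with independent uniform variables $\omega_i$. Let $\mathcal F_n$ be generated by the $x_i$ and $\omega_i$ up to date $n$.

Let $g_n(x)$ be the share of cases with $x_i=x$, and $\theta_n(x)$ the frequency of ones among them. Define $\|\cdot\|_n$ and $P^n_J$ like $\|\cdot\|$ and $P_J$, with $g_n$ in place of $g$. For large $n$, $p_n=P^n_{J_n}\theta_n$. Write $\varphi(p_n)$ for the function $x\mapsto\varphi(x,p_n(x))$, and $K$ for multiplication by $\kappa(\cdot)$.

Two standard facts are used repeatedly.

**(a)** Bounded martingale differences satisfy $\sum_{i\le n}\eta_i=O(\sqrt n\,\ell_n)$, by the law of the iterated logarithm. In particular $g_n-g=O(\ell_n/\sqrt n)$. Summation by parts gives $\sum_{i\ge n}i^{-a}\eta_i=O(n^{1/2-a}\ell_n)$ for $a>1/2$.

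**(b)** Suppose $0\le a_{n+1}\le(1-\frac{\gamma}{n+1}+\epsilon_n)a_n+O(\ell_nn^{-3/2})$ with $\sum|\epsilon_n|<\infty$. Then $a_n=O(n^{-\gamma})$ if $0<\gamma<1/2$, and $a_n=O(\ell_n/\sqrt n)$ if $\gamma>1/2$. To see this, divide by the product of the factors, which is of order $n^{-\gamma}$, and sum.

**Lemma 1** *Suppose that each $x$ has occurred at least twice. Let $q_b$ be the frequency of ones in the $J$-bin $b$, and $R_n=\sum_i(y_i-\theta_n(x_i))^2$. Then*

$$n\,MSE_n(J)=R_n+n\|\theta_n-P_J^n\theta_n\|_n^2+r_n(J),\tag{3}$$

*where $0\le r_n(J)\le C$ and $r_n(J)=2\sum_bq_b(1-q_b)+O(1/n)$. Every minimizer $J$ of $AMSE_n$ satisfies*

$$n\|\theta_n-P_J^n\theta_n\|_n^2\le C(1+nc_n).\tag{4}$$

**Proof.** In a bin of size $N\ge2$ and frequency $q$, the leave-one-out residual is $(y_i-q)N/(N-1)$. The bin therefore contributes

$$\sum_i(y_i-q)^2+q(1-q)\frac{N(2N-1)}{(N-1)^2}.$$

Summing over bins and decomposing the variance gives (3). Comparing $J$ with $M$ gives (4). □

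Under Assumption 1, put

$$u_n(x)=\frac1{ng(x)}\sum_{i\le n}\mathbf 1\{x_i=x\}(y_i-f(x))=\frac{g_n(x)}{g(x)}(\theta_n(x)-f(x)).$$

This sequence is bounded, and $\theta_n-f=u_n+O(\|u_n\|\ell_n/\sqrt n)$. Whatever rule generates the forecasts,

$$(n+1)(u_{n+1}-u_n)=\varphi(p_n)-f-u_n+\xi_{n+1},\tag{5}$$

where $\xi_{n+1}(x)$ is $\mathbf 1\{x_{n+1}=x\}(y_{n+1}-f(x))/g(x)$ minus its conditional mean. Let $v_n=u_n+\sum_{i>n}\xi_i/i$. By (a), $v_n-u_n=O(\ell_n/\sqrt n)$, and

$$(n+1)(v_{n+1}-v_n)=\varphi(p_n)-f-v_n+O(\ell_n/\sqrt n).\tag{6}$$

**Lemma 2** *Let Assumption 1 hold and $c_n\to0$. Almost surely, every minimizer contains $F$ for large $n$. Both $\|u_n\|$ and $\|\theta_n-f\|$ are $O(\ell_n/\sqrt n)$ if $\kappa<1/2$, are $O(n^{-1/2+\delta})$ for every $\delta>0$ if $\kappa=1/2$, and are $O(n^{\kappa-1})$ if $\kappa>1/2$.*

**Proof.** Let $\gamma_0=1-\max\partial_p\varphi>0$. By (6) and the mean value theorem, for large $n$,

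$$|v_{n+1}(x)|\le\Big(1-\frac{\gamma_0}{n+1}\Big)|v_n(x)|+\frac1n\,O\big(\|p_n-\theta_n\|+\ell_n/\sqrt n\big).\tag{7}$$

By (4), $p_n-\theta_n\to0$. Hence $v_n\to0$ and $\theta_n\to f$. By (4) again, $P^n_J\theta_n\to f$ along any sequence of minimizers. Since $f$ depends on every fundamental, minimizers eventually contain $F$.

From then on $p_n-f=P^n_{J_n}(\theta_n-f)$, so

$$\varphi(p_n)-f=KP_{J_n}u_n+O\big(\|u_n\|^2+\|u_n\|\ell_n/\sqrt n\big).\tag{8}$$

For $J\supseteq F$ the operators $K$ and $P_J$ commute. Thus $KP_J$ is self-adjoint, with eigenvalues at most $\kappa^+=\max(\kappa,0)$. From (6) and (8),

$$\|v_{n+1}\|\le\Big(1-\frac{1-\kappa^+-O(\|v_n\|)}{n+1}\Big)\|v_n\|+O(\ell_nn^{-3/2}).$$

Applying (b) with $\gamma$ slightly below $1-\kappa^+$ proves the first two rates. It also gives $\sum\|v_n\|/n<\infty$ when $\kappa>1/2$, so that (b) then applies with $\gamma=1-\kappa$. □

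**Lemma 3** *Let $a>1/2$, and let $U_n$ be adapted, with $U_{n+1}-U_n=n^{-a}(\eta_{n+1}+b_n)$ for martingale differences $\eta_{n+1}$. Suppose $|\eta_{n+1}|\le L_n$, where $L_n$ is $\mathcal F_n$-measurable. Suppose that almost surely $L_n=O(1)$, $\liminf E[\eta_{n+1}^2\mid\mathcal F_n]>0$ and $b_n=o(\ell_n/\sqrt n)$. Then $U_n$ almost surely converges to a nonzero limit.*

**Proof.** Fix an integer $L\ge1$. Whenever $L_n>L$ or the conditional variance is below $1/L$, replace $\eta_{n+1}$ by an independent fair sign and absorb the change in $b_n$. On almost every path, some $L$ leads to only finitely many replacements. We may therefore assume that $|\eta_{n+1}|\le L$ and that the conditional variance is at least $1/L$, and argue on the event $b_n=o(\ell_n/\sqrt n)$.

Let $s_n=n^{1/2-a}$. We have $\sum_{i\ge n}i^{-a}\eta_{i+1}=O(s_n\ell_n)$ by (a), and $\sum_{i\ge n}i^{-a}b_i=o(s_n\ell_n)$. So $U_n$ converges, say to $U_\infty$.

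Put $n_k=2^{k^2}$. Let $\epsilon_k=\pm1$ be the sign of $U_{n_k}$, taken as $+1$ at zero, and define

$$V_k=\frac{\epsilon_k}{s_{n_k}}\sum_{n_k\le i<n_{k+1}}i^{-a}\eta_{i+1}.$$

The coefficients in this sum are at most $n_k^{-1/2}$ in absolute value, and the sum of their squares tends to $1/(2a-1)$. Expanding each conditional exponential moment to second order gives constants $0<C_1<C_2$ such that, for large $k$ and $0\le t\le k$,

$$e^{C_1t^2}\le E[e^{tV_k}\mid\mathcal F_{n_k}]\le e^{C_2t^2}.$$

Take $t_k=\sqrt{(\log k)/(4C_2)}$. By the Paley–Zygmund inequality,

$$P\big(e^{t_kV_k}\ge\tfrac12e^{C_1t_k^2}\mid\mathcal F_{n_k}\big)\ge\tfrac14e^{-4C_2t_k^2}=\frac1{4k}.$$

The conditional Borel–Cantelli lemma gives $V_k\ge C_1t_k/2$ infinitely often. Now $\ell_{n_k}$ is of order $t_k$, and $s_{n_{k+1}}\ell_{n_{k+1}}=o(s_{n_k})$. For large such $k$, therefore,

$$\epsilon_kU_\infty\ge|U_{n_k}|+s_{n_k}\big(C_1t_k/2-o(t_k)\big)>0.\qquad□$$

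**Lemma 4** *Let Assumption 1 hold with $\kappa>1/2$. Let the forecasts be any functions of the database with $p_n-\theta_n=o(\ell_n/\sqrt n)$. Then $\theta_n\to f$. If $x\ne x'$ agree on $F$ and $\kappa(x)=\kappa$, then $n^{1-\kappa}(\theta_n(x)-\theta_n(x'))$ almost surely converges to a nonzero limit.*

**Proof.** Inequality (7) holds for any forecasts. With (b), it shows that $u_n$, $\theta_n-f$ and $p_n-f$ are $O(n^{-\gamma})$ for some $\gamma>0$. Let $D_n=u_n(x)-u_n(x')$. Both $\theta_n(x)-\theta_n(x')$ and $p_n(x)-p_n(x')$ equal $D_n+o(\ell_n/\sqrt n)$.

The response is the same at $x$ and $x'$. Let $k_n$ be its average slope between $p_n(x')$ and $p_n(x)$. Then $k_n$ is bounded, is $\mathcal F_n$-measurable, and equals $\kappa+O(n^{-\gamma})$. By (5),

$$D_{n+1}=\Big(1-\frac{1-k_n}{n+1}\Big)D_n+\frac{\xi_{n+1}(x)-\xi_{n+1}(x')+o(\ell_n/\sqrt n)}{n+1}.$$

Let $\Pi_n=\prod_{N\le i<n}(1-\frac{1-k_i}{i+1})$, where the constant $N$ is so large that all factors exceed $1/2$. Then $\Pi_{n+1}$ is $\mathcal F_n$-measurable, and $n^{1-\kappa}\Pi_n$ has a finite positive limit. The conditional variance of $\xi_{n+1}(x)-\xi_{n+1}(x')$ tends to $\sigma^2(x)(1/g(x)+1/g(x'))>0$. Apply Lemma 3 to $U_n=D_n/\Pi_n$, with $a=\kappa$. □

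For $\kappa\le1/2$, put $Z_n=\sqrt n\,u_n$, $A=\frac12I-K$ and $h_n=-K(I-P_{J_n})Z_n$. Define also

$$\xi^*_i(x)=\frac{\mathbf 1\{x_i=x\}}{g(x)}\big(\mathbf 1\{\omega_i\le f(x)\}-f(x)\big),\qquad Y_{n+1}-Y_n=\frac{\xi^*_{n+1}}{\sqrt n},$$

with $Y$ starting at zero. The $\xi_i^*$ are i.i.d., bounded and centered. They have the covariance of $\sigma W(1)$, where $W$ is a standard Brownian motion in $(\mathbb R^X,\|\cdot\|)$.

**Lemma 5** *Let Assumption 1 hold, with $\kappa\le1/2$ and $nc_n\to\lambda<\infty$. Then*

$$Z_{n+1}-Z_n=\frac{-AZ_n+h_n}{n}+Y_{n+1}-Y_n+e_n,\tag{9}$$

*where $\sum e_n$ converges almost surely. For $J\supseteq F$,*

$$n\big(AMSE_n(F)-AMSE_n(J)\big)=\Delta_J(Z_n)+o(1).\tag{10}$$

*There is a constant $C_0$ such that, almost surely for large $n$, every minimizer satisfies $\|(I-P_J)Z_n\|\le C_0$. Finally, $W$ can be chosen on an extension of the probability space so that $Y_n-\sigma W(\log n)$ converges almost surely.*

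**Proof.** By (5),

$$Z_{n+1}=\sqrt{\tfrac n{n+1}}\,Z_n+\frac{\varphi(p_n)-f+\xi_{n+1}}{\sqrt{n+1}}.$$

By (8) and Lemma 2, this is (9) with $e_n=(\xi_{n+1}-\xi^*_{n+1})/\sqrt n+O(n^{-3/2+2\delta})$. The first term is a martingale difference whose conditional second moment is at most $C\|p_n-f\|/n$. These moments are summable, so $\sum e_n$ converges.

Since $Z_n=O(n^\delta)$ and $g_n-g=O(\ell_n/\sqrt n)$, for $J\supseteq F$ we have

$$n\|\theta_n-P^n_J\theta_n\|_n^2=\|(I-P_J)Z_n\|^2+o(1).$$

Now (3) gives (10), and (4) gives $C_0$.

Partial sums of bounded centered i.i.d. vectors can be coupled with a Brownian motion of the same covariance, with almost sure error $O(n^{1/3})$ (Einmahl, 1989). Call that motion $\sigma W_0$, and set $W(s)=\int_1^{e^s}t^{-1/2}dW_0(t)$. Summation by parts gives the last claim. □

### Proof of Proposition 1

Minimizers eventually contain $F$. For $J\supsetneq F$, (3) gives

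$$MSE_n(F)-MSE_n(J)\le\|\theta_n-f\|_n^2+C/n.\tag{11}$$

By Lemma 2 the right side is $o(c_n)$, so $F$ is eventually strictly better than $J$. □

### Proof of Theorem 1

Ties among the $\Delta_J$ lie in a closed null set $\mathcal N$, because $\Delta_J-\Delta_{J'}$ is a nonzero polynomial for $J\neq J'$. Let

$$\Psi(z)=\|(I-P_F)z\|^2-\Delta(z).$$

This is the minimum over $J\supseteq F$ of $\|(I-P_J)z\|^2$ plus a nonnegative constant that depends on $J$. Comparison with $J=M$ shows that $\Psi$ and $(I-P_{J(z)})z$ are bounded. Hence $\Psi$ is Lipschitz, and

$$h(z)=-K(I-P_{J(z)})z$$

is bounded and equals $-\frac12K\nabla\Psi(z)$ off $\mathcal N$. Consider

$$dZ=(-AZ+h(Z))\,ds+\sigma\,dW.\tag{12}$$

This is an Ornstein–Uhlenbeck equation with a bounded additional drift, and $A$ is diagonal with positive entries. By Girsanov's theorem it has a weak solution that is unique in law. Its transition kernels $T_s(z,\cdot)$, $s>0$, are equivalent to Lebesgue measure.

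*Step 1: the laws of $Z_n$ are tight.* Solve the linear recursion (9) in each coordinate. The input at date $i$ receives a weight of order $(i/n)^\alpha$, where $\alpha>0$ is the relevant entry of $A$. The inputs $h_i/i$ contribute an almost surely bounded amount. The inputs $e_i$ contribute $o(1)$, by Kronecker's lemma. The independent inputs $Y_{i+1}-Y_i$ contribute a centered variable of bounded variance.

*Step 2: limits solve (12).* Let $Z^n(s)=Z_{\lfloor ne^s\rfloor}$ and $h^n(s)=h_{\lfloor ne^s\rfloor}$. By (9), uniformly on bounded intervals,

$$Z^n(s)=Z_n+\int_0^s(-AZ^n+h^n)\,dr+\big(Y_{\lfloor ne^s\rfloor}-Y_n\big)+o(1).$$

The $Y$ term converges in law to $\sigma W$, and $h^n$ is eventually bounded by a constant. So $Z^n$, $\int h^n$ and the $Y$ term are jointly tight, with continuous limit points.

Any limit satisfies $dZ=(-AZ+\tilde h)\,ds+\sigma\,dW$ for some bounded adapted process $\tilde h$. Here $W$ is Brownian in the joint filtration, because future increments of $Y$ are independent of the past. By Girsanov's theorem, $Z(s)\notin\mathcal N$ for almost every $s$, almost surely. Use the Skorokhod representation to make the convergence almost sure. At each such $s$, (10) shows that the selected set is eventually $J(Z(s))$. Bounded convergence gives $\tilde h=h(Z)$.

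*Step 3: ergodicity.* I use the following form of Harris' theorem (Hairer, Mattingly, and Scheutzow, 2011). Suppose a Markov semigroup satisfies $T_sV\le e^{-\alpha s}V+C$ for a function $V\ge0$ and some $\alpha>0$. Suppose also that, on each sublevel set of $V$, the total variation distance between $T_1(z,\cdot)$ and $T_1(z',\cdot)$ is bounded away from one. Then there is a unique invariant law $\rho$, and $T_s(z,\cdot)\to\rho$ in total variation, uniformly on sublevel sets.

The first condition holds for $V(z)=\|z\|$, because $h$ is bounded. For the second, let $G$ solve (12) with $h=0$ and $G(0)=0$, and let $\mu$ be the law of $G(1)$. The process $G(s)+(1-s)z$ starts at $z$ and ends at $G(1)$. Its drift differs from that of (12) by at most $C(1+\|z\|)$.

By Girsanov's theorem, the relative entropy of $\mu$ with respect to $T_1(z,\cdot)$ is therefore bounded for $z$ in any ball. Hence, for some $\epsilon>0$ depending on the ball, $dT_1(z,\cdot)/d\mu\ge\epsilon$ outside a set of $\mu$-measure $1/4$. Any two of these kernels thus share mass at least $\epsilon/2$.

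Let $\mathcal L$ be the set of limit points of the laws of $Z_n$. It is tight by Step 1. Applying Step 2 from the dates $\lfloor ne^{-s}\rfloor$ shows that, for every $s$, each element of $\mathcal L$ equals $\nu T_s$ for some $\nu\in\mathcal L$. Letting $s\to\infty$ gives $\mathcal L=\{\rho\}$.

The law $\rho$ is equivalent to Lebesgue measure, so (10) yields $\pi(J)=\rho\{z:J(z)=J\}$. For $J\supseteq F$, this set contains a neighborhood of any sufficiently large multiple of the function $\sum_{j\in J\setminus F}x^j$. Hence $\pi(J)>0$. Other sets are excluded by Lemma 2.

The limit is the same from every initial database. So the probability, given $\mathcal F_N$, that $J$ is selected infinitely often is at least $\pi(J)$ for every $N$. Lévy's zero–one law completes (i).

*Step 4: the formula.* Under (1), the drift in (12) equals $\frac12\sigma^2\nabla\log\rho_0$ off $\mathcal N$, where

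$$\rho_0(z)\propto\exp\big(-\tfrac12\|z/\sigma\|^2+\beta\|z\|^2-\beta\Psi(z)\big).$$

This function is integrable because $\kappa<1/2$. Replace $\Psi$ by a smooth mollification $\Psi_\epsilon$, in both the drift and the density. The result is a Langevin diffusion with Lipschitz drift, for which the modified density is invariant.

As $\epsilon\to0$, these densities converge in $L^1$ to $\rho_0$. The gradients $\nabla\Psi_\epsilon$ are uniformly bounded and converge off $\mathcal N$. By Girsanov's theorem, the transition kernels converge in total variation. Thus $\rho_0$ is invariant for (12), and it is the density of $\rho$.

Finally, $\rho_0$ is proportional to the density of $\zeta$ multiplied by $\exp(\beta\|P_Fz\|^2+\beta\Delta(z))$. The vectors $P_F\zeta$ and $(I-P_F)\zeta$ are independent, because multiplication by $\sigma$ commutes with $P_F$. Each $\Delta_J$ depends only on the second. Integrating out the first gives (2). □

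### Proof of Theorem 2

Here $\sigma$ is constant, $\tau=\sigma^2$ and $\beta=\kappa/\sigma^2$. Put $H_J=\Delta_J(\zeta)/\sigma^2$, $d_J=2^{|J|}-1$ and $\lambda'=\lambda/\sigma^2$. For any $g$, the variable $H_J$ is distributed as $\chi^2_{d_J}-2d_J-\lambda'|J|$. For $0\le t<1/2$, therefore,

$$Ee^{tH_J}=\exp\big(d_J\psi(t)-t\lambda'|J|\big),\qquad\psi(t)=-\tfrac12\log(1-2t)-2t.$$

The function $\psi$ is strictly convex. It is negative on $(0,\kappa^*)$ and positive on $(\kappa^*,1/2)$.

(i) Let $t=\max(\kappa,1/4)$ and $\alpha=-\psi(t)>0$. The denominator in (2) is at least one, and $H_J\ge0$ when $J$ is selected. So $\pi_m(J)\le Ee^{tH_J}\le e^{-\alpha d_J}$. With $k_m=(1+\varepsilon)\log_2\log m$,

$$\pi_m(|J|>k_m)\le\sum_{k>k_m}\exp\big(k\log m-\alpha(2^k-1)\big).$$

The sum tends to zero, because $k\log m=o(2^k)$ uniformly in $k>k_m$.

(ii) The denominator in (2) is at least $Ee^{\kappa H_M}$. For $J\ne M$, the numerator is at most $Ee^{\kappa H_J}\le\exp((2^{m-1}-1)\psi(\kappa))$. Hence

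$$1-\pi_m(M)\le2^m\exp\big(\kappa\lambda'm-2^{m-1}\psi(\kappa)\big)\to0.\qquad□$$

### Proof of Theorem 3

(i) By (4), Lemma 4 applies. Let $j\notin F$. Choose $x$ with $\kappa(x)=\kappa$, and let $x'$ differ from $x$ only in variable $j$. If minimizers omitted $j$ at infinitely many dates, (4) would give $\theta_n(x)-\theta_n(x')=o(\ell_n/\sqrt n)$ along those dates. This contradicts Lemma 4.

Together with Lemma 2, this shows that $M$ is eventually the only minimizer. From then on $p_n=\theta_n$, and Lemma 4 gives the second claim.

(ii) Fix $J\supseteq F$, and consider the auxiliary process in which the agents always use $J$. If $x$ and $x'$ lie in the same $J$-bin, the terms $\varphi(p_n)-f$ in (5) coincide at these points. So $n(u_n(x)-u_n(x'))$ is a martingale with bounded increments, and (a) gives

$$n\|\theta_n-P^n_J\theta_n\|_n^2=O(\ell_n^2).\tag{13}$$

Since $\ell_n^2\ll nc_n$, (3) shows that $J$ eventually beats all its strict supersets.

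Now let $J'$ omit some $j\in J$. If only the variables in $J$ are recorded, the auxiliary process is an instance of the model in which forecasts equal the frequencies at each point. Lemma 4 applies to it. So there are two $J$-bins, differing only in $j$, whose frequencies differ by an amount of order $n^{\kappa-1}$ if $j\notin F$, and of order one if $j\in F$.

The function $P^n_{J'}\theta_n$ does not depend on $x^j$. By (13) and the triangle inequality, $n\|\theta_n-P^n_{J'}\theta_n\|_n^2$ is thus at least of order $n^{2\kappa-1}$. This dominates both $\ell_n^2$ and $nc_n$, so $J$ eventually beats $J'$.

Consequently, there are a date $N$ and a database at that date from which, with positive probability, $J$ is the unique minimizer at all dates $n\ge N$ of the auxiliary process. The actual process reaches this database with positive probability, since $g>0$ and $0<\varphi<1$. From there, drive both processes by the same $x_i$ and $\omega_i$. They coincide as long as $J$ remains the unique minimizer.

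(iii) By Lemma 2, minimizers eventually contain $F$, and the right side of (11) is $O(n^{2\kappa-2})=o(c_n)$. □

### Proof of Proposition 2

Here $A=0$, and $h_n=0$ whenever $J_n=M$. Let $Q_j=I-P_{M\setminus\{j\}}$, a projection of rank $2^{m-1}$.

Let $m\le2$. On the event that the similarity settles on $M$, Lemma 5 shows that $Z_n-\sigma W(\log n)$ converges. The path of $Q_1W$ after any date is dense in the range of $Q_1$, which has dimension at most two. Its oscillation on $[\log n,\log(n+1)]$ tends to zero. So $\liminf\|Q_1Z_n\|=0$. But

$$\Delta_{M\setminus\{1\}}(z)-\Delta_M(z)=2^m\sigma^2+\lambda-\|Q_1z\|^2.$$

By (10), $M$ is then beaten infinitely often. Hence the event is null.

Let $m\ge3$, so that each $Q_jW$ is transient. Choose $R$ so large that, if $\|Q_jz\|\ge R$ for all $j$, then with probability at least $1/2$ we have $\|Q_j(z+\sigma W(s))\|>2C_0+2$ for all $j$ and all $s\ge0$.

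The sets $\{z:\|Q_jz\|<R\}$ together fill at most half of any ball of a suitably large fixed radius, whatever its center. So, from any starting point, $z+\sigma W(\log2)$ lies outside all of them with probability bounded away from zero. By Lemma 5 and the independence of the increments of $Y$, there is thus $q>0$ such that, for large $N$, the event

$$G_N=\big\{\|Q_j(Z_N+Y_n-Y_N)\|>2C_0+1\ \text{ for all }j\text{ and all }n\ge2N\big\}$$

satisfies $P(G_N\mid\mathcal F_N)\ge q$.

Let $E_N$ be the event that, for all $n\ge N$, the bound $C_0$ of Lemma 5 holds and $\|\sum_{N\le i<n}e_i\|\le1$. Then $P(E_N)\to1$. On $E_N$ we have $\sum_{N\le i<2N}\|h_i\|/i\le C_0$, and a minimizer can omit $j$ only if $\|Q_jZ_n\|\le C_0$.

On $E_N\cap G_N$, induction in (9) therefore gives, for every $n\ge2N$, that $\|Q_jZ_n\|>C_0$ for all $j$, that $M$ is the only minimizer, and that $h_n=0$. The probability of settling on $M$, given $\mathcal F_N$, is thus at least $q-P(E_N^c\mid\mathcal F_N)$. The last term tends to zero in probability, and Lévy's zero–one law completes the proof. □

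### Proof of Theorem 4

We have

$$\theta_{n+1}(x)-\theta_n(x)=\frac{\mathbf 1\{x_{n+1}=x\}(y_{n+1}-\theta_n(x))}{ng_n(x)+1}.$$

The conditional mean of this increment is $g(x)(p_n(x)-\theta_n(x))/(ng_n(x)+1)$, which is $o(\ell_nn^{-3/2})$ by (4). Its conditional second moment is $O(n^{-2})$. So $\theta_n$ converges to some $\theta_\infty$, and by (4) so does $p_n$.

To see that the limits are positive, fix a nonempty $S\subseteq X$, and consider the event that $\theta_\infty$ vanishes exactly on $S$. Let $a_n\ge2$ count the cases with $x_i\in S$ and $y_i=1$. This count increases with conditional probability $q_n=\sum_{x\in S}g(x)p_n(x)$. For $V_n=n/(a_n-1)$,

$$E[V_{n+1}\mid\mathcal F_n]=V_n\Big(1+\frac1n\Big)\Big(1-\frac{q_n}{a_n}\Big)\le V_n(1+\delta_n),\qquad\delta_n=\Big(\frac1n-\frac{q_n}{a_n}\Big)^+.$$

Thus $V_n/\prod_{i<n}(1+\delta_i)$ is a nonnegative supermartingale, and it is almost surely bounded.

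On the event under consideration, $S$ is eventually a union of $J_n$-bins, because $p_n$ is constant on bins and tends to $\theta_\infty$. Then $\sum_{x\in S}g_n(x)p_n(x)=a_n/n$, so $\delta_n=O(\ell_nn^{-3/2})$ is summable. Hence $V_n$ is bounded, which contradicts $a_n/n\to0$. The event is therefore null. By symmetry, all limits are also below one.

For $x\ne x'$, Lemma 3 now applies to $U_n=\theta_n(x)-\theta_n(x')$ with $a=1$. Its variance condition holds because $p_n(x)$ has a limit in $(0,1)$. So the limits are distinct. By (3), $MSE_n(J)-MSE_n(M)$ has a positive limit for every $J\ne M$, and the similarity settles on $M$.

Finally, drive the processes for all constant costs by the same $x_i$ and $\omega_i$. On almost every path of the process with $c=0$, the set $M$ wins by a fixed positive margin from some date on. At the finitely many earlier dates, a small enough cost only breaks ties in favor of smaller sets, as the tie-breaking rule already does. So the path is unchanged for all $c$ below a positive random threshold. □

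### Proof of Proposition 3

For large $n$, the total similarity $D_i=\sum_{k\le n}s^{w_n}(x_i,x_k)$ is at least two. The leave-one-out residual of case $i$ is $(y_i-p_n(x_i))D_i/(D_i-1)$. Hence

$$n\,MSE_n(w_n)\ge R_n+n\|\theta_n-p_n\|_n^2.$$

Setting all weights to infinity gives $n\,MSE_n\le R_n+C$, by (3). So $p_n-\theta_n=O(n^{-1/2})$, and Lemma 4 applies.

Fix $j\notin F$. Take $x,x'$ that differ only in $j$, with $\kappa(x)=\kappa$, labeled so that $\theta_n(x)>\theta_n(x')$. Let $S=\{a\in X:\theta_n(a)\ge\theta_n(x)\}$, and consider

$$\sum_{a\in S}\sum_{b\in X}g_n(a)g_n(b)\,s^{w_n}(a,b)\,(\theta_n(a)-\theta_n(b)).$$

For each $a$, the inner sum equals $\theta_n(a)-p_n(a)$ times a factor in $[0,1]$. So the total is $O(n^{-1/2})$. The terms with $b\in S$ cancel in pairs, and the others are nonnegative. Keeping only the pair $(x,x')$ gives

$$e^{-w_n^j}\,(\theta_n(x)-\theta_n(x'))=O(n^{-1/2}).$$

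By Lemma 4, $e^{-w_n^j}=O(n^{1/2-\kappa})$. □
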